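# Maximal policies for Ramsey's overtaking order in ergodic Markov control processes: discount factors larger than one

Claude

*Autonomous unpublished manuscript*

*Abstract.* For geometrically ergodic Markov control processes on Borel spaces with compact action sets, we ask which stationary policies can be beaten on all long horizons by some other policy, and by how much. The answer depends on discount factors $\alpha\ge1$. Each action that ties with a canonical policy in the average cost optimality equation has a generating function. If these functions are nonzero and, before their first positive pole, become nonpositive at $\alpha$ on a set of states of positive invariant measure, then a rival keeps a lead of order $\alpha^{-n}$, up to a power of $n$. A uniform positivity condition gives a converse. With finitely many types of ties, all recurrent, and generating functions meromorphic in the plane, we obtain a necessary and sufficient condition and the best exponential rate of a lead. For finite irreducible aperiodic models with rational data, the existence of an unbeaten deterministic stationary policy is decidable in polynomial time.

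2020 *Mathematics Subject Classification*: 93E20, 90C40.

*Key words and phrases*: Markov control processes, overtaking, sporadic overtaking optimality, Blackwell optimality, Pringsheim's theorem.

**1. Introduction.** Undiscounted costs usually have no finite total over an infinite horizon. The oldest remedy, which goes back to Ramsey (1928), is to say that one policy *overtakes* another if its $n$-stage cost is no larger for all large $n$. This relation is only a preorder, so one can look either for *greatest* or for *maximal* elements.

The greatest elements are the *strong overtaking optimal* (strong OO) policies. Hernández-Lerma and Vega-Amaya (1998), cited below as HV, place them at the top of a hierarchy of criteria for ergodic models on Borel spaces. They show that, among stationary policies, bias-optimality is equivalent to the weaker notion of *overtaking optimality* (OO). Against all policies, however, even an OO policy need not exist [Brown (1965)]. For conditions and further counterexamples see Denardo and Rothblum (1979), Leizarowitz (1996), and Nowak and Vega-Amaya (1999).

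Maximality asks only that no rival be permanently ahead. Versions of it appear in Stern (1984) and Méder *et al.* (2012). Flesch *et al.* (2017), who call it *sporadic overtaking optimality*, prove existence in deterministic models and give stochastic models where existence fails. Ashkenazi-Golan *et al.* (2020) obtain sufficient conditions and a counterexample for reachability problems. They also show that in a finite deterministic model no nonrandomized policy beats a Blackwell optimal one. We know of no earlier characterization of the maximal stationary policies of an ergodic model, even a finite one, and of no result on the size of a permanent lead.

In this paper we ask: *in the model of HV, which stationary policies can be beaten, and by how much?* HV, following Nowak, find bias-optimal policies by solving an auxiliary average cost problem whose actions are the minimizers in the optimality equation. We show that our question is governed by the same auxiliary problem, *discounted with factors $\alpha\ge1$*.

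Theorem 3.3 constructs a lead from any "critical" factor and bounds all leads in terms of "regular" factors. In general a factor may be neither. For finitely many recurrent types of ties the two parts match, and they give an exact criterion when the generating functions are meromorphic in the plane (Theorem 3.6). Only zeros and poles on the positive real axis matter, including those beyond the radius of convergence. In finite irreducible aperiodic models, maximality lies strictly between overtaking and Blackwell optimality and can be tested in polynomial time (Theorems 4.2 and 4.3).

Section 2 introduces the model and the assumptions. Sections 3 and 4 state the results for Borel and finite models, respectively, and Section 5 contains the proofs. Section 6 gives examples, and Section 7 lists some open problems.

REMARK 1.1. Several ideas come from elsewhere. In oscillation theory, positive solutions of difference equations correspond to positive characteristic roots [Philos and Sficas (1990), Győri and Ladas (1991)]. Theorem 3.3 has this form, with a family of sign-changing kernels whose use is constrained by the state process. Multipliers with nonnegative coefficients go back to Poincaré (1883). Randomizing in every period to stay ahead at every horizon appears in Example 2 of Ashkenazi-Golan *et al.* (2020). Discount factors slightly above one occur, for a different criterion, in Veinott (1969).

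**2. Preliminaries.** Let $(\mathbf X,\mathbf A,\{\mathbf A(x)\},Q,C)$ be a Markov control model with Borel state and action spaces. The set $\mathbf K$ of feasible pairs $(x,a)$ is Borel and contains the graph of a measurable map, $Q$ is a stochastic kernel, and $C$ is measurable. Let $\Pi$ be the class of all randomized history-dependent policies, and $\mathbf F$ the class of deterministic stationary policies. We write
$$J_n(\pi,x):=E_x^\pi\sum_{t=0}^{n-1}C(x_t,a_t),\qquad Qu(x,a):=\int u(y)\,Q(dy|x,a),$$
and $P_g(x,\cdot):=Q(\cdot|x,g(x))$ for $g\in\mathbf F$. Given a measurable $V\ge1$, let $\mathbf L_V$ be the space of measurable functions with $\|u\|:=\sup|u|/V<\infty$. The letter $c$ denotes positive constants.

The next two assumptions hold throughout. They follow from Assumptions 2.4, 2.5 and 2.8 of HV.

ASSUMPTION 2.1. We have $|C(x,a)|\le cV(x)$ on $\mathbf K$. For each $x$, the set $\mathbf A(x)$ is compact, $C(x,\cdot)$ is lower semicontinuous, and $Qu(x,\cdot)$ is continuous for $u=V$ and for every bounded measurable $u$.

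ASSUMPTION 2.2. There are constants $B,\gamma\in(0,1)$ and $b,M\in(0,\infty)$ such that
$$QV(x,a)\le BV(x)+b\quad\text{on }\mathbf K,\tag{1}$$
and each $P_g$, $g\in\mathbf F$, has an invariant probability measure $Q_g$ with $Q_g(V)<\infty$ and
$$|P_g^nu(x)-Q_g(u)|\le M\gamma^n\|u\|V(x)\quad\text{for all }u\in\mathbf L_V,\ x\in\mathbf X,\ n\ge0.\tag{2}$$

REMARK 2.3. We use three standard facts [see HV, and Hernández-Lerma and Lasserre (1999), Chapter 8].

(a) $\sup_{\pi,t}E_x^\pi V(x_t)<\infty$ for each $x$.

(b) $Qu(x,\cdot)$ is continuous for every $u\in\mathbf L_V$. On a Borel subset of $\mathbf K$ with nonempty compact sections, a measurable function that is upper semicontinuous in $a$ has a measurable maximizer [Himmelberg *et al.* (1976)].

(c) For $u\in\mathbf L_V$ and $0<z<1$, some $g\in\mathbf F$ maximizes $\sum_tz^tE_x^\pi u(x_t)$ over $\Pi$. Indeed, by (1), the dynamic programming operator is a contraction for the weight $V+c$ when $c$ is large.

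DEFINITION 2.4. A policy $\pi$ *overtakes* $\pi'$ at $x$ if $J_n(\pi,x)\le J_n(\pi',x)$ for all large $n$. It *beats* $\pi'$ at $x$ if, in addition, the inequality is strict infinitely often. It *strictly beats* $\pi'$ at $x$ if the inequality is strict for all large $n$. A policy is *maximal* if no policy in $\Pi$ beats it at any state.

Sporadic overtaking optimality corresponds to not being strictly beaten.

Fix $f\in\mathbf F$ and put $P:=P_f$. The *lead* of $\pi$ over $f$ is
$$\Lambda_n(\pi,x):=J_n(f,x)-J_n(\pi,x).$$
With $C_f(x):=C(x,f(x))$, let $\varrho=\varrho_f:=Q_f(C_f)$ be the average cost of $f$, and let $h=h_f:=\sum_t(P^tC_f-\varrho)$ be its bias. Then $h\in\mathbf L_V$, $Q_f(h)=0$ and $J_n(f,\cdot)=n\varrho+h-P^nh$. Define
$$\Phi(x,a):=C(x,a)+Qh(x,a)-h(x)-\varrho,\qquad Du(x,a):=Qu(x,a)-Pu(x).$$

The *response* to the pair $(x,a)$ is the sequence
$$r_j(x,a):=C(x,a)+Q[J_j(f,\cdot)](x,a)-J_{j+1}(f,x)=\Phi(x,a)-DP^jh(x,a).\tag{3}$$
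It is the extra cost, over $j+1$ stages, of using $a$ once and then returning to $f$. By (1) and (2),
$$|DP^jh(x,a)|\le c\gamma^jV(x).\tag{4}$$
The first expression in (3) telescopes along any policy:
$$-\Lambda_{n+1}(\pi,x)=\sum_{t=0}^nE_x^\pi r_{n-t}(x_t,a_t).\tag{5}$$

We call $f$ *canonical* if $\Phi\ge0$ on $\mathbf K$, that is, if $(\varrho,h,f)$ solves the average cost optimality equation. If $\Phi(x,a)<0$, then using $a$ once strictly beats $f$ at $x$, by (3) and (4). Hence only canonical policies in $\mathbf F$ can be maximal.

**3. Critical discount factors.** In this section $f$ is canonical. Let
$$\mathbf K^*:=\{(x,a)\in\mathbf K:\Phi(x,a)=0\}$$
be the set of *ties*. Its sections $\mathbf A^*(x)$ are compact and contain $f(x)$. The auxiliary model in the proof of Theorem 4.9 of HV has action sets $\mathbf A^*(x)$ and one-stage cost $-h$. In that model the $z$-discounted cost of $f$ is
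$$U_z:=-\sum_{j\ge0}z^jP^jh.$$
By (2), this series converges in norm for all complex $z$ with $|z|<1/\gamma$, and so for some discount factors larger than one. For $(x,a)\in\mathbf K^*$ put
$$G(z|x,a):=\sum_{j\ge0}r_j(x,a)z^j=DU_z(x,a).\tag{6}$$

We regard $z\mapsto G(z|\cdot)$ as a map into the Banach space of complex measurable functions $v$ on $\mathbf K^*$ with norm $\sup|v(x,a)|/V(x)$. Let $R\in[1/\gamma,\infty]$ be the largest radius such that this map extends meromorphically to $|z|<R$. The extension is again denoted by $G$.

REMARK 3.1. If some power of $P$ is compact on $\mathbf L_V$, then $(I-zP)^{-1}$ is meromorphic in the plane and $R=\infty$. This is so, in particular, if $\mathbf X$ is finite.

For $1\le\alpha<R$, let $\mathbf K_\alpha$ be the set of ties $(x,a)$ for which $G(\cdot|x,a)$ is not identically zero and has no pole in the interval $[1,\alpha]$. This set is Borel, because the Laurent coefficients of $G$ are measurable functions.

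DEFINITION 3.2. Let $1\le\alpha<R$.

(a) $\alpha$ is *critical* if there is $g\in\mathbf F$ such that
$$Q_f\{x:(x,g(x))\in\mathbf K_\alpha\ \text{and}\ G(\alpha|x,g(x))\le0\}>0.$$

(b) $\alpha$ is *regular* if there are $L>0$ and a complex neighborhood of $\alpha$ in which
$$|G(z|x,a)|\le L\,G(\alpha|x,a)\quad\text{for all }(x,a)\in\mathbf K_\alpha.\tag{7}$$

For a single pair, (7) says only that $G(\alpha|x,a)>0$. Regularity is thus a uniform version of positivity.

THEOREM 3.3. *Suppose that Assumptions 2.1 and 2.2 hold and that $f$ is canonical.*

(a) *If $\alpha\in[1,R)$ is critical, then for every initial state $x$ there are a randomized Markov policy $\pi$, a constant $c>0$ and an integer $k\ge0$ such that*
$$\Lambda_n(\pi,x)\sim c\,n^{-k}\alpha^{-n}\quad\text{as }n\to\infty.\tag{8}$$
*In particular, $f$ is strictly beaten at every state.*

(b) *Let $1<\beta\le R$, and suppose that every $\alpha\in[1,\beta)$ is regular. If $\pi\in\Pi$ overtakes $f$ at $x$, then*
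$$\limsup_{n\to\infty}\Lambda_n(\pi,x)^{1/n}\le1/\beta.$$
*If $\beta=\infty$, then in fact $\Lambda_n(\pi,x)=0$ for all large $n$, so that $f$ is maximal.*

Part (a) implies that a maximal policy solves the auxiliary problem at negative interest rates.

COROLLARY 3.4. *If $f\in\mathbf F$ is maximal, then for every $\alpha\in[1,1/\gamma)$,*
$$U_\alpha(x)=\min_{a\in\mathbf A^*(x)}\big[-h(x)+\alpha QU_\alpha(x,a)\big]\quad\text{for $Q_f$-a.e. }x.\tag{9}$$

The two parts of Theorem 3.3 match under the following hypothesis.

ASSUMPTION 3.5 (finitely many recurrent types of ties). There is a finite, possibly empty, family of nonzero functions $G_i$ such that:

(a) every nonzero $G(\cdot|x,a)$, $(x,a)\in\mathbf K^*$, is a positive multiple of some $G_i$;

(b) for each $i$ there is $g\in\mathbf F$ such that $G(\cdot|x,g(x))$ is a positive multiple of $G_i$ for all $x$ in a set of positive $Q_f$-measure.

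This holds, for instance, if there are only finitely many ties $(x,a)$ with $a\ne f(x)$ and each of them has $Q_f(\{x\})>0$.

Let $\sigma_i$ be the first pole of $G_i$ in $[1,R)$, with $\sigma_i:=R$ if there is none. Put
$$\alpha^*:=\min\{\alpha:\ 1\le\alpha<\sigma_i\text{ and }G_i(\alpha)\le0\text{ for some }i\},$$
with $\alpha^*:=R$ if this set is empty.

THEOREM 3.6. *Suppose that the hypotheses of Theorem 3.3 and Assumption 3.5 hold.*

(a) *If $\alpha^*<R$, then for every $x$,*
$$\max\Big\{\limsup_{n\to\infty}\Lambda_n(\pi,x)^{1/n}:\ \pi\in\Pi\text{ overtakes $f$ at }x\Big\}=\frac1{\alpha^*}.\tag{10}$$

(b) *If $R=\infty$, the following statements are equivalent:*

- (i) *$f$ is maximal;*
- (ii) *there is a state at which no policy strictly beats $f$;*
- (iii) *each $G_i$ is strictly positive on $[1,\sigma_i)$.*

**4. Finite models.** We now compare maximality with the classical criteria.

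ASSUMPTION 4.1. The set $\mathbf K$ is finite, and every $P_g$, $g\in\mathbf F$, is irreducible and aperiodic.

In this case Assumptions 2.1 and 2.2 hold with $V\equiv1$. For a canonical $f$, Assumption 3.5 holds, $R=\infty$, and the functions $G(\cdot|x,a)$ are rational.

Recall that $f$ is *bias-optimal* if it minimizes $\varrho_g$ over $\mathbf F$ and $h_f\le h_g$ for all other minimizers $g$. It is *Blackwell optimal* if it is discount optimal for all factors in some interval $(1-\varepsilon,1)$. It is *OO* if $\limsup_n\Lambda_n(\pi,x)\le0$ for all $\pi\in\Pi$ and $x\in\mathbf X$, and *strong OO* if it overtakes every $\pi\in\Pi$ at every state.

THEOREM 4.2. *Under Assumption 4.1, a canonical policy $f$ is*

(a) *bias-optimal if and only if $G(1|x,a)\ge0$ for all ties;*

(b) *Blackwell optimal if and only if $G(\cdot|x,a)\ge0$ on some interval $(1-\varepsilon,1)$ for all ties;*

(c) *maximal if and only if, for each tie, $G(\cdot|x,a)$ is either identically zero or strictly positive on $[1,\sigma)$, where $\sigma\le\infty$ is its first pole in $[1,\infty)$;*

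(d) *OO if and only if it is strong OO, and if and only if all Taylor coefficients of $G(\cdot|x,a)$ at $0$ are nonnegative for all ties.*

Parts (a) and (b) restate classical facts [Puterman (1994), Chapter 10]. Part (d) is elementary and is related to the conditions of Denardo and Rothblum (1979) and Leizarowitz (1996). We include these parts for comparison with (c).

DIAGRAM 1. Under Assumption 4.1, for $f\in\mathbf F$,
$$\text{strong OO}\ \Leftrightarrow\ \text{OO}\ \Rightarrow\ \text{maximal}\ \Rightarrow\ \text{Blackwell optimal}\ \Rightarrow\ \text{bias-optimal}.$$

Section 6 shows that neither arrow next to "maximal" can be reversed.

THEOREM 4.3. *Suppose that Assumption 4.1 holds.*

(a) *If $f\in\mathbf F$ is maximal, then $J_n(g,\cdot)=J_n(f,\cdot)$ for all $n$ and every bias-optimal $g\in\mathbf F$. Hence either all bias-optimal policies in $\mathbf F$ are maximal, or no policy in $\mathbf F$ is.*

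(b) *If $Q$ and $C$ are rational, one can decide in polynomial time whether a given $f\in\mathbf F$ is maximal, and whether $\mathbf F$ contains a maximal policy.*

(c) *Fix $Q$. Then $\mathbf F$ contains a maximal policy for every cost function if and only if, for all $f\in\mathbf F$ and $(x,a)\in\mathbf K$, the row vector $Q(\cdot|x,a)-P_f(x,\cdot)$ is zero or a left eigenvector of $P_f$.*

By (a), whenever Blackwell's criterion is needed to choose among bias-optimal policies, every policy in $\mathbf F$ can be beaten.

**5. Proofs.** The first lemma shows that a rival can realize any small nonnegative schedule of deviations exactly, even though the deviations change the law of the state.

LEMMA 5.1. *Let $g\in\mathbf F$, $x\in\mathbf X$, and let $E$ be a Borel set with $Q_f(E)>0$. There are a probability measure $\nu$ on $E$ with $\nu(V)<\infty$, an integer $t_0\ge1$ and $\varepsilon>0$ with the following property. If $0\le m_t\le\varepsilon$ for all $t$ and $m_t=0$ for $t<t_0$, then some randomized Markov policy $\pi$ satisfies*
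$$-\Lambda_{n+1}(\pi,x)=\sum_{t=0}^nm_t\bar r_{n-t}\quad\text{for all }n,\qquad\text{where }\ \bar r_j:=\int r_j(y,g(y))\,\nu(dy).\tag{11}$$

*Proof.* By (2), $P$ is $Q_f$-irreducible. Hence there are a set $S$ with $Q_f(S)>0$, an integer $l\ge1$ and a nonzero measure $\lambda$ such that $P^l(y,\cdot)\ge\lambda$ for $y\in S$ [Meyn and Tweedie (1993), Theorem 5.2.2]. By (2), $\lambda P^i(E)>0$ for some $i$. Replacing $l$ by $l+i$ and restricting $\lambda P^i$ to $E$, we get
$$P^l(y,\cdot)\ge\delta1_S(y)\nu$$
for some $\delta>0$ and some probability measure $\nu$ on $E$. By (1), $\nu(V)<\infty$.

Put $\eta:=\nu P_g-\nu P$, and define signed measures of total mass one by
$$\mu_0:=\delta_x,\qquad\mu_{t+1}:=\mu_tP+m_t\eta.$$
Then $\mu_t=\delta_xP^t+\sum_{s<t}m_s\eta P^{t-1-s}$. Since $\eta(\mathbf X)=0$ and $|\eta|(V)<\infty$, (2) gives
$$\mu_t(S)\ge Q_f(S)-M\gamma^tV(x)-\frac{\varepsilon M|\eta|(V)}{1-\gamma}.$$
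Choose $t_1$ and $\varepsilon$ so that the right-hand side is at least $Q_f(S)/2$ for $t\ge t_1$, and so that $\varepsilon\le2^{-l-2}\delta Q_f(S)$. Put $t_0:=t_1+l$.

We claim that $\mu_t\ge2m_t\nu$ for all $t$. This is clear for $t=0$. Suppose that it holds for all $s<t$. For these $s$,
$$\mu_{s+1}=(\mu_s-m_s\nu)P+m_s\nu P_g\ge\tfrac12\mu_sP\ge0.$$
This proves the claim if $t<t_0$. If $t\ge t_0$, it gives
$$\mu_t\ge2^{-l}\mu_{t-l}P^l\ge2^{-l}\delta\mu_{t-l}(S)\nu\ge2\varepsilon\nu,$$
and the claim follows.

Let $\theta_t:\mathbf X\to[0,1/2]$ be a density of $m_t\nu$ with respect to $\mu_t$. At time $t$ and state $y$, let $\pi$ use $g(y)$ with probability $\theta_t(y)$, and $f(y)$ otherwise. By induction, $x_t$ has law $\mu_t$. Since $r_j(y,f(y))=0$, (5) becomes (11). ∎

Below, $*$ denotes convolution of sequences, and a polynomial is identified with its sequence of coefficients.

LEMMA 5.2. *Let $H(z)=\sum_jH_jz^j$ be a nonzero real power series with radius of convergence larger than $\alpha\ge1$, and suppose that $H(\alpha)\le0$. Then there is a bounded sequence $u\ge0$ such that $(u*H)_n\sim-c\,n^{-k}\alpha^{-n}$ for some $c>0$ and some integer $k\ge0$.*

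*Proof.* If $H(\alpha)<0$, take $u_t:=\alpha^{-t}$. Then $\alpha^n(u*H)_n\to H(\alpha)$.

Otherwise write $H(\alpha z)=(1-z)^d\widetilde H(z)$, where $d\ge1$, $\widetilde H(1)\ne0$, and the coefficients of $\widetilde H$ decay geometrically. Take
$$u_t:=\alpha^{-t}\Big(1+\frac{s}{t+1}\Big),\qquad s\in\{-1,1\}.$$
For $n\ge d$, the coefficient of $z^n$ in $(1-z)^d\sum_tu_t\alpha^tz^t$ is
$$\frac{s(-1)^d\,d!}{(n+1)n\cdots(n+1-d)}.$$
Convolving with the coefficients of $\widetilde H$, and splitting the sum at $n/2$, we obtain
$$\alpha^n(u*H)_n\sim s(-1)^d\,d!\,\widetilde H(1)\,n^{-d-1}.$$
Choose $s$ so that the right-hand side is negative. ∎

*Proof of Theorem 3.3(a).* Let $g$ be as in Definition 3.2(a), and let $E$ be the set displayed there. Each response $r(y,g(y))$, $y\in E$, is nonzero. After shrinking $E$, we may therefore assume that $Q_f(E)>0$ and that, for one index $j$, $r_j(y,g(y))$ has the same strict sign for all $y\in E$. Take $\nu$, $t_0$, $\varepsilon$ and $\bar r$ from Lemma 5.1. Then $\bar r\ne0$.

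We first remove the poles that lie off the positive axis. Choose $\beta\in(\alpha,R)$ so that the vector-valued function $G$ has no pole in $\alpha<|z|\le\beta$. If $w\in\mathbb C\setminus[0,\infty)$, there is $i\ge1$ with $\operatorname{Re}w^i\le0$, and then
$$z^{2i}-2(\operatorname{Re}w^i)z^i+|w|^{2i}$$
vanishes at $w$ and has nonnegative coefficients. Let $q$ be a product of such polynomials that vanishes, to at least the order of the pole, at each of the finitely many poles of $G$ in $\{|z|\le\beta\}\setminus[0,\infty)$. If there are no such poles, put $q:=1$.

For $y\in E$, the function $G(\cdot|y,g(y))$ has no pole in $[0,\beta]$. Hence $q(z)G(z|y,g(y))$ is holomorphic near the disc $|z|\le\beta$. On the boundary circle it is bounded by $cV(y)$, so Cauchy's estimates give
$$|(q*r(y,g(y)))_j|\le cV(y)\beta^{-j}.$$
Integrate with respect to $\nu$. The nonzero sequence $H:=q*\bar r$ has radius of convergence at least $\beta$, and
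$$H(\alpha)=q(\alpha)\int G(\alpha|y,g(y))\,\nu(dy)\le0.$$

Let $u$ be given by Lemma 5.2. Put $m_t:=\varepsilon'(u*q)_{t-t_0}$ for $t\ge t_0$, and $m_t:=0$ otherwise. For small $\varepsilon'>0$ we have $0\le m_t\le\varepsilon$. The policy of Lemma 5.1 then satisfies
$$\Lambda_{n+1}(\pi,x)=-\varepsilon'(u*H)_{n-t_0}\quad\text{for }n\ge t_0,$$
which gives (8). ∎

For part (b) we first show that a successful rival uses only ties. This needs an argument because $\Phi$ may take arbitrarily small positive values.

LEMMA 5.3. *Let $f$ be canonical, with $G(1|\cdot)\ge0$ on $\mathbf K^*$. If $\pi$ overtakes $f$ at $x$, then $(x_t,a_t)\in\mathbf K^*$ for all $t$, $P_x^\pi$-a.s.*

*Proof.* Write $Z_t:=(x_t,a_t)$ and $\Theta:=\sum_tE_x^\pi\Phi(Z_t)$. By (3) and (5), for $0<z<1$,
$$-(1-z)\sum_n\Lambda_{n+1}(\pi,x)z^n=\sum_tz^tE_x^\pi\Phi(Z_t)+(1-z)\sum_tz^tE_x^\pi DU_z(Z_t).\tag{12}$$
As $z\uparrow1$, the upper limit of the left-hand side is at most $0$. By Remark 2.3(a), the last term is bounded, and it changes by $o(1)$ if $U_z$ is replaced by $U_1$. In particular, $\Theta<\infty$.

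For $k\ge0$ define
$$e_k(y):=\max_{a\in\mathbf A(y)}\big[-DU_1(y,a)-k\Phi(y,a)\big].$$
These functions are measurable by Remark 2.3(b). Taking $a=f(y)$ shows that $0\le e_k\le e_0\in\mathbf L_V$. For $\delta>0$, the sets $\{a:-DU_1(y,a)-k\Phi(y,a)\ge\delta\}$ are compact and decrease with $k$. Their intersection is empty, because $DU_1\ge0$ on $\mathbf K^*$. Hence $e_k\downarrow0$ pointwise.

Insert $DU_1\ge-k\Phi-e_k$ in (12) and let $z\uparrow1$. Using $\Theta<\infty$, Remark 2.3(c) and (2), we get
$$\Theta\le\limsup_{z\uparrow1}\,(1-z)\sum_tz^tE_x^\pi e_k(x_t)\le\sup_{g\in\mathbf F}Q_g(e_k).$$
Let $Tu(y):=\max_aQu(y,a)$. A second use of (2) gives, for every $n$,
$$\Theta\le T^ne_k(x)+M\gamma^n\|e_0\|V(x).$$
If $u_k\in\mathbf L_V$ and $u_k\downarrow0$ pointwise, then $Tu_k\downarrow0$ pointwise, by dominated convergence and Dini's theorem. Letting $k\to\infty$ and then $n\to\infty$ yields $\Theta=0$. ∎

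*Proof of Theorem 3.3(b).* Put $\Delta_n:=-\Lambda_{n+1}(\pi,x)$ and $\Delta(z):=\sum_n\Delta_nz^n$. Choose $N$ such that $\Delta_n\le0$ for $n\ge N$. Since $1$ is regular, Lemma 5.3 shows that $Z_t:=(x_t,a_t)\in\mathbf K^*$ a.s.

Let $s$ be the smallest point of $(1,\beta)$ that is, for some $t$ and with positive probability, a pole of $G(\cdot|Z_t)$. Put $s:=\beta$ if there is none. This is well defined because the poles of the vector-valued function $G$ form a discrete set.

*Step 1: analytic continuation.* Almost surely, no $G(\cdot|Z_t)$ has a pole in $[0,s)$. Near any point of this interval, $G(z|Z_t)$ therefore agrees a.s. with the regular part of the Laurent expansion of $G$ at that point, which is bounded by $cV(x_t)$. Thus the functions
$$F_t(z):=E_x^\pi G(z|Z_t)$$
are holomorphic in a common neighborhood of $[0,s)$, and locally bounded there uniformly in $t$. For each $\alpha\in[1,s)$, (7) gives
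$$|F_t(z)|\le LF_t(\alpha)\quad\text{for all $t$ and all $z$ near }\alpha.\tag{13}$$

By (13) and Cauchy's estimates, $\frac12F_t(\alpha)\le F_t(\alpha')\le2F_t(\alpha)$ for all $t$ and all real $\alpha'$ close enough to $\alpha$. The radius of convergence of $\sum_tF_t(\alpha)w^t$ is therefore locally constant in $\alpha\in[1,s)$. Hence it is a constant $\tau$, and $\tau\ge1$.

By (5),
$$\Delta(z)=\sum_tz^tF_t(z)\tag{14}$$
for $|z|<1$. By (13), the right-hand side is holomorphic near $[0,\min(\tau,s))$. Pringsheim's theorem states that a power series whose coefficients eventually have one sign is singular at its radius of convergence, if this is finite [Flajolet and Sedgewick (2009), Theorem IV.6]. It follows that the series $\Delta$ converges for $|z|<\min(\tau,s)$, and that (14) holds on $[0,\min(\tau,s))$.

*Step 2: $\tau\ge s$.* Suppose that $\tau<s$, and put $\kappa_t:=F_t(\tau)\ge0$. Choose $\varepsilon\in(0,1)$ so that (13), with $\alpha=\tau$, holds in a neighborhood of the disc $|z-\tau|\le3\varepsilon$. Substitute $z=\tau-\varepsilon+\varepsilon v$ and expand:
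$$z^t=\sum_i\xi_{ti}v^i,\qquad F_t(z)=\sum_j\eta_{tj}v^j,\qquad\Delta(z)=\sum_n\delta_nv^n.$$
Cauchy's estimates on $|v|=2$, and evaluation at $v=1$, give
$$|\eta_{tj}|\le L\kappa_t2^{-j},\qquad\sum_j\eta_{tj}=\kappa_t.\tag{15}$$
Moreover, $\xi_{ti}\ge0$, and so $\delta_n=\sum_{t\ge n}\Delta_t\xi_{tn}\le0$ for $n\ge N$. For $0\le v<1$,
$$\sum_{t,i,j}\xi_{ti}|\eta_{tj}|v^{i+j}\le2L\sum_t\kappa_t(\tau-\varepsilon+\varepsilon v)^t<\infty.\tag{16}$$
Thus (14) yields $\delta_n=\sum_t\sum_{i+j=n}\xi_{ti}\eta_{tj}$.

Choose $\zeta\in(1,2)$ with $L\sum_j2^{-j}(\zeta^j-1)\le1/2$. For an integer $l\ge0$, put $w_n:=\zeta^{\,l-|n-l|}$. Then $|w_{i+j}-w_i|\le(\zeta^j-1)w_i$, and (15) gives
$$\sum_j\eta_{tj}w_{i+j}\ge\tfrac12\kappa_tw_i.$$
Since $w_n\le\zeta^{2l}\zeta^{-n}$, (16) with $v=1/\zeta$ allows us to rearrange the sums. We obtain
$$\tfrac12\sum_t\kappa_t\sum_i\xi_{ti}w_i\le\sum_n\delta_nw_n\le\sum_{n<N}|\delta_n|\zeta^n.$$
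The last bound does not depend on $l$, and $w_i\uparrow\zeta^i$ as $l\to\infty$. Hence
$$\sum_t\kappa_t(\tau-\varepsilon+\varepsilon\zeta)^t<\infty.$$
As $\tau-\varepsilon+\varepsilon\zeta>\tau$, this contradicts the definition of $\tau$.

*Step 3: conclusion.* By Steps 1 and 2, $\Delta$ converges for $|z|<s$, and for $\alpha\in[1,s)$ and $k\ge N$,
$$0\le\sum_t\alpha^tF_t(\alpha)=\Delta(\alpha)\le\sum_{n<N}\Delta_n\alpha^n+\Delta_k\alpha^k.\tag{17}$$
Suppose that $s<\beta$. Almost surely, every $G(\cdot|Z_t)$ is nonnegative on $[1,s)$. For some $t$ it has a pole at $s$ with positive probability. By Fatou's lemma, $F_t(\alpha)\to\infty$ as $\alpha\uparrow s$, which contradicts (17).

Therefore $s=\beta$, and $\limsup_n|\Delta_n|^{1/n}\le1/\beta$. If $\beta=\infty$, divide (17) by $\alpha^k$ and let $\alpha\to\infty$. This gives $\Delta_k\ge0$, and so $\Delta_k=0$, for every $k\ge N$. ∎

*Proof of Corollary 3.4.* Since $U_\alpha=-h+\alpha PU_\alpha$, the bracket in (9) equals $U_\alpha(x)+\alpha G(\alpha|x,a)$. The second term vanishes at $a=f(x)$. Let $g$ be a measurable minimizer of the bracket over $\mathbf A^*(x)$. As $G$ has no poles in $|z|<1/\gamma$, failure of (9) would make $\alpha$ critical. This contradicts Theorem 3.3(a). ∎

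*Proof of Theorem 3.6.* If $1\le\alpha<\alpha^*$, then each $G_i$ with $\sigma_i>\alpha$ is holomorphic near $\alpha$ and positive at $\alpha$. There are finitely many of these, so $\alpha$ is regular by Assumption 3.5(a). If $\alpha^*<R$, then $\alpha^*$ is critical by Assumption 3.5(b).

(a) Theorem 3.3(a) gives a policy that attains the value $1/\alpha^*$. If $\alpha^*>1$, the upper bound is Theorem 3.3(b) with $\beta=\alpha^*$. If $\alpha^*=1$, it holds because $\Lambda_n(\pi,x)$ is bounded above, by (3)–(5) and Remark 2.3(a).

(b) Statement (iii) means that $\alpha^*=\infty$. Thus (iii)⇒(i) by Theorem 3.3(b), (i)⇒(ii) is trivial, and (ii)⇒(iii) by Theorem 3.3(a). ∎

*Proof of Theorem 4.2.* For any $f,g\in\mathbf F$,
$$\varrho_g-\varrho=\sum_xQ_g(x)\Phi(x,g(x)),$$
and all $Q_g(x)$ are positive. Changing $f$ at one state shows that $f$ has minimal average cost if and only if it is canonical. In that case the minimizers are the policies $g$ with graph in $\mathbf K^*$.

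(a) For such a $g$, the function $h$ solves the Poisson equation of $g$. Since $U_1-PU_1=-h$,
$$h_g-h=-Q_g(h)=Q_g(P_gU_1-PU_1)=\sum_xQ_g(x)G(1|x,g(x)).\tag{18}$$
Sufficiency is now clear. For necessity, change $f$ at one state.

(b) Let $V_z$ be the $z$-discounted cost of $f$ in the original model. By (3),
$$C+zQV_z-V_z=(1-z)\sum_jr_jz^j=\Phi+(1-z)DU_z.$$
The policy $f$ is $z$-discount optimal if and only if this is nonnegative on $\mathbf K$. Outside $\mathbf K^*$ it is positive for $z$ near $1$, and on $\mathbf K^*$ it equals $(1-z)G(z|\cdot)$.

(c) This is Theorem 3.6(b).

(d) Strong OO clearly implies OO. Suppose that $r_j(y,a)<0$ for some tie $(y,a)$. Apply Lemma 5.1 with $E=\{y\}$ and $g(y)=a$. Take $m_t=\varepsilon$ if $t\ge t_0$ is a perfect square, and $m_t=0$ otherwise. By (4) and (11), $\Lambda_{k^2+j+1}\to-\varepsilon r_j(y,a)>0$ as $k\to\infty$. Hence $f$ is not OO.

Conversely, suppose that all $r_j\ge0$ on $\mathbf K^*$. Given $\pi$ and $x$, let $p_t$ be the probability that $(x_t,a_t)\notin\mathbf K^*$. Since $\mathbf K$ is finite, (3)–(5) give, for some $\delta>0$,
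$$-\Lambda_{n+1}(\pi,x)\ge\delta\sum_{t\le n}p_t-c\sum_{t\le n}\gamma^{n-t}p_t.$$
The right-hand side vanishes if all $p_t=0$. It has a positive limit if $0<\sum p_t<\infty$, and it tends to infinity if $\sum p_t=\infty$. Thus $f$ is strong OO. ∎

*Proof of Theorem 4.3.* (a) A maximal $f$ is canonical, and it is bias-optimal by Theorem 4.2. If $g$ is also bias-optimal, then (18) gives $G(1|x,g(x))=0$ for all $x$. By Theorem 4.2(c), the responses $r(x,g(x))$ vanish. Now use (5).

(b) Solving linear systems gives $\varrho$, $h$ and $\Phi$, and shows whether $f$ is canonical. By Cramer's rule, each $G(z|x,a)=-D(I-zP)^{-1}h(x,a)$ is a quotient of polynomials of degree at most $|\mathbf X|$, computable in polynomial time. Cancel their common factors. For a nonzero quotient, the condition of Theorem 4.2(c) says that its value at $1$ is positive and that its first zero or pole in $(1,\infty)$, if any, is a pole. Greatest common divisors can be computed, and real roots isolated and ordered, in polynomial time [Basu *et al.* (2006), Chapters 8 and 10].

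By (a), existence is decided by testing one bias-optimal policy. By (18), such a policy is found by solving two irreducible average cost problems, the original one and the auxiliary one. Each is a linear program [Puterman (1994), Section 8.8].

(c) Suppose that the eigenvector condition holds, and let $f$ be bias-optimal. For a tie $(x,a)$ put $d:=Q(\cdot|x,a)-P(x,\cdot)$. If $d=0$, the response is zero. Otherwise $dP=\lambda d$ with $\lambda$ real, and $|\lambda|<1$ because $dP^j\to0$. Hence
$$G(z|x,a)=\frac{r_0(x,a)}{1-\lambda z},$$
and $r_0(x,a)\ge0$ by Theorem 4.2(a). By Theorem 4.2(c), $f$ is maximal.

Conversely, suppose that $d$ and $dP$ are linearly independent for some $f$ and $(x,a)$. Choose a column vector $u$ with $du=0$ and $dPu\ne0$. Let $g$ agree with $f$ except that $g(x)=a$. Then $h:=Pu-u=P_gu-u$ has mean zero under both $Q_f$ and $Q_g$. Define
$$C(y,a'):=h(y)-Qh(y,a')+1\{a'\notin\{f(y),g(y)\}\}.$$
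Both $f$ and $g$ are canonical, with average cost $0$ and bias $h$. Every other policy in $\mathbf F$ has positive average cost, and so is not maximal. For both $f$ and $g$, the function $U_1$ differs from $u$ by a constant. At the tie $(x,a)$ for $f$, and at the tie $(x,f(x))$ for $g$, we therefore have
$$G(1)=\pm du=0,\qquad G(0)=\mp dh=\mp dPu\ne0.$$
By Theorem 4.2(c), neither policy is maximal. ∎

**6. Examples.** All our examples come from one construction. Let $\mathbf X=\{-1,1\}^d$, and let $\mathbf A(x)=\mathbf A$ be $\{0,1\}$ or $[0,1]$. Let $W$ be a $d\times d$ matrix with absolute row sums less than $1$, and let $\varphi:\mathbf A\to\mathbb R^d$ be continuous with $\varphi(0)=0$. Under $Q(\cdot|x,a)$, let the coordinates of the next state be independent, with mean vector $Wx+\varepsilon\varphi(a)$. For small $\varepsilon>0$, all transition probabilities are bounded below by a positive constant, so Assumption 2.2 holds with $V\equiv1$.

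Put $h(x):=-x^{(1)}/\varepsilon$, where $x^{(1)}$ is the first coordinate, and $C(x,a):=h(x)-Qh(x,a)$. Then Assumption 2.1 holds. The policy $f\equiv0$ has average cost $0$ and bias $h$. Every pair is a tie, and
$$r_j(x,a)=(W^j\varphi(a))^{(1)}.\tag{19}$$

In Examples 6.1–6.4 we take $d=2$, $\mathbf A=\{0,1\}$ and
$$W=\begin{pmatrix}0&1/2\\0&\lambda\end{pmatrix},\qquad\varphi(1)=(r_0,2r_1),\qquad\text{so that}\quad G(z):=G(z|x,1)=r_0+\frac{r_1z}{1-\lambda z}.$$
By (5), $\Lambda_{n+1}=-\sum_tm_tr_{n-t}$ with $m_t:=P_x^\pi(a_t=1)$. Every sequence $(m_t)$ in $[0,1]$ comes from some policy.

EXAMPLE 6.1 (Blackwell optimal but not maximal). Let $(r_0,r_1,\lambda)=(2,-1,0)$. Then $G(z)=2-z$, so $f$ is Blackwell optimal and $\alpha^*=2$. The schedule $m_t=3^{-t}$ gives $\Lambda_{n+1}=3^{-n}$ for all $n\ge1$, and by (10) the best exponential rate is $2^{-n}$.

By Theorem 4.3(a), no policy in $\mathbf F$ is maximal. The policy with actions $1,0,1,0,\dots$ is maximal, however. For odd $n$ it attains the largest possible value of $\Lambda_{n+1}=m_{n-1}-2m_n$. Any policy that overtakes it must therefore have the same $m_t$ for all large $t$.

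EXAMPLE 6.2 (maximal but not OO). Let $(r_0,r_1,\lambda)=(-1,2,0)$. Then $G(z)=2z-1$ is positive on $[1,\infty)$ but has a negative coefficient.

EXAMPLE 6.3 (the analytic continuation matters). Let $r_1=-1$ and $\lambda=-1/4$. For $r_0=3$ and $r_0=4$ we get, respectively,
$$G(z)=\frac{12-z}{4+z}\qquad\text{and}\qquad G(z)=\frac{16}{4+z}.$$
Both series have radius of convergence $4$ and are positive on $[1,4)$. In the first case $\alpha^*=12$, and $f$ is strictly beaten. In the second case $f$ is maximal.

EXAMPLE 6.4 (every policy is strictly beaten). Let $(r_0,r_1,\lambda)=(2,-1,1/4)$. Then $r_j<0$ for all $j\ge1$. A policy with $m_t<1$ for some $t$ is strictly beaten by raising that one $m_t$ to $1$. If all $m_t=1$, then $\Lambda_n\to-G(1)=-2/3$, and the policy is strictly beaten by $f$. Thus sporadic overtaking optimal policies can fail to exist with four states, two actions and strictly positive transition probabilities.

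EXAMPLE 6.5 (positivity without uniformity is not enough). Let $d=3$ and $\mathbf A=[0,1]$. Let $W_{12}=W_{23}=1/2$, with all other entries zero, and let $\varphi(a)=(4a+a^2,-8a,4a)$. By (19),
$$G(z|x,a)=a(2-z)^2+a^2.$$
This is positive on the real line for every $a>0$, so no factor is critical. The factor $2$ is not regular. The deterministic policy $a_t=2^{-t}t/(t+1)$ has
$$\Lambda_{n+1}=\frac{8\cdot2^{-n}}{n^3-n}-a_n^2\qquad(n\ge2),$$
which is positive for large $n$. Hence "regular" cannot be replaced by "not critical" in Theorem 3.3(b).

**7. Concluding remarks and open problems.** In finite ergodic models, Blackwell optimality depends on the functions $G$ just to the left of $1$, and overtaking optimality on their Taylor coefficients. Maximality depends on their values to the right of $1$. The same description of maximality holds on Borel spaces under Assumption 3.5 with $R=\infty$. Without these hypotheses we have the necessary condition and the sufficient condition of Theorem 3.3, but no characterization. Example 6.5 suggests that one would have to measure how fast the ties approach a critical response.

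Recurrence of the ties is what lets a rival cancel the complex poles. Suppose that, in the construction of Section 6, action $1$ is allowed only at an added initial state that is never revisited. Then $f$ is beaten exactly when the sequence (19) is eventually nonpositive and not eventually zero. With $W$ a small multiple of a companion matrix, this contains the ultimate positivity problem for rational linear recurrences, whose number-theoretic difficulties are described by Ouaknine and Worrell (2014).

Finally, we have classified only stationary policies, although against all rivals. By Examples 6.1 and 6.4, a model with no maximal policy in $\mathbf F$ may or may not have one in $\Pi$. Can these two cases be told apart by an algorithm? And what replaces Theorem 4.2(c) for periodic chains, where a state can be visited only at certain times?
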